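# Pellet fuelling with integral action: Which spiking controllers combine zero offset with minimal ripple?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tokamak fuelled by a pellet centrifuge receives its particles in fixed portions at clocked instants. Its density therefore ripples, and the mean can miss the reference. We ask whether an integrator can remove this offset while leaving only the ripple that every offset-free pellet schedule must have. We use the delay-free, first-order hybrid model of Jansen, Petri, van Berkel and Heemels, with a constant reference below the capacity of the injector. If a proportional-integral (PI) law drives their neuromorphic controller and the integral time is at least the confinement time, the answer is yes, for every firing threshold and initial condition. Two converse results hold when the pellet preparation time does not exceed one rotation. With any shorter integral time, every solution fails on an open dense set of references. With any of their three sigma-delta modulators in place of the neuron, every solution fails at all but countably many references, whatever the gains. Finally, started from rest with the reference entering through the integrator only, the neuromorphic loop never exceeds the unavoidable peak density. This last result extends to a class of higher-order transport models.

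## 1 Introduction

Pellet injectors refuel a fusion plasma with frozen pieces of hydrogen isotopes. Each pellet raises the density almost instantly, and a centrifuge can release one only once per rotation. Jansen, Petri, van Berkel and Heemels [1] modelled this process as a hybrid system. They compared a neuromorphic (NM) controller, whose accumulator is emptied at every launch, with variants of sigma-delta modulation (SDM), which carry a residue forward. The NM controller and SDM with a suitable anti-wind-up reset received the same guarantee: the error ultimately stays within one pellet of zero.

That analysis has no integral action, and two issues remain:

- *Offset.* The simulations in [1] show a non-zero mean error, which depends on the firing threshold.
- *Interaction with the clock.* The pellet scheme of the ASDEX Upgrade tokamak places a PI law before its modulator. In [1, Remark 3] this integrator is left unanalysed, with the warning that it need not narrow the error bound and may cause overshoot.

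Integral action is known to interact badly with quantised actuators. In power converters, the resulting oscillations have been studied with describing functions [4]. The closest rigorous work that we know is [5]. It treats an integrator plant with rounded input and output, proves that a switched PI law has an invariant set of minimal quantised amplitude, and supports global attraction numerically. Related analyses of spiking controllers give practical stability [2], or remove the ripple by varying the spike amplitude [3].

It is also classical that evenly spaced, or *balanced*, sequences [6] solve many scheduling problems [7–9], and that simple clocked neurons generate them [10]. However, the balanced schedule with zero offset depends on the pellet size and the confinement time, which are uncertain. Our question is whether a fixed feedback law finds that schedule without knowing them.

For the model of [1] with a constant feasible reference, we prove the following.

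1. If the integral time $T_I$ is at least the confinement time $\tau$, every solution of the NM loop has zero offset and minimal ripple (Theorem 1).
2. If $T_I<\tau$, no solution has both properties on an explicit open dense set of references (Theorem 2).
3. For each of the three SDM variants of [1] and any gains, no solution has both properties, except possibly at countably many references (Theorem 3).
4. With $T_I\geqslant\tau$ and a suitable start from rest, the NM loop never exceeds the unavoidable peak. This extends to every pellet response $h>0$ for which $h(t)e^{t/T_I}$ is non-increasing (Theorem 4).

Results 1 and 4 allow a pellet preparation time. Results 2 and 3 assume that it is at most one rotation.

The positive results compare a solution with its own integer translates. We take this idea from Aubry–Mather theory [11] and the no-passing rule for driven chains [12]. Theorem 3 adapts the shearing argument for skew products over rotations, see [13, 14]. All proofs are given in full.

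Section 2 fixes notation. Section 3 gives the model and the benchmark for the ripple. Sections 4 and 5 treat NM control and SDM, Section 6 treats start-up, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

For $y\in\mathbb R$, we write $y_+=\max(0,y)$, $\{y\}=y-\lfloor y\rfloor$, and $\|y\|$ for the distance from $y$ to $\mathbb Z$. Our systems are hybrid systems in the sense of [15]. Their jumps are periodic in time, so we regard solutions as right-continuous functions of $t$ and write $f(t^-)$ for left limits.

## 3 Hybrid model for pellet fuelling with integral action

### 3.1 Hybrid model

Let $n$ be the density, $r>0$ the reference and $x=r-n$ the error. We add an integrator state $\eta$ to the model of [1]. During flow,
$$
\dot n=-\frac n\tau,\qquad \dot\eta=\frac{x}{T_I},\qquad \dot\xi=\sigma(v),\qquad v:=x+\eta, \tag{1}
$$
where $\tau,T_I>0$. The proportional gain is absorbed in the firing threshold $\Delta>0$.

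The rotation period $T_c$ is our unit of time, so the launch slots are $t=1,2,\dots$. A pellet is launched at a slot exactly when $\xi\geqslant\Delta$ and a pellet is ready. Then
$$
n^+=n+\alpha, \tag{2}
$$
with $\alpha>0$, and $\xi$ is reset. Other slots are called *idle*. The first pellet is ready at $t=0$, and each later one is ready $l\geqslant1$ slots after the previous launch. The case $l=1$ means that preparation takes at most one rotation. In [1] either outcome is allowed when $\xi=\Delta$; we always launch.

The four controllers of [1] are as follows.

| Controller | $\sigma(v)$ | $\xi^+$ |
|---|---|---|
| NM | $v_+$ | $0$ |
| SDM | $v_+$ | $\xi-\Delta$ |
| SDM with input clipping (IC) | $\min(v_+,\Delta)$ | $\xi-\Delta$ |
| SDM with adjusted jump map (JM) | $v_+$ | $\xi-\lfloor\xi/\Delta\rfloor\Delta$ |

The initial values $n(0)\geqslant0$, $\xi(0)\geqslant0$ and $\eta(0)\in\mathbb R$ are arbitrary. Let $t_1<t_2<\cdots$ be the launch times and $N(t)$ the number of launches in $(0,t]$. Define
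$$
\lambda:=e^{-1/\tau},\qquad \kappa:=\frac{\tau}{T_I},\qquad P:=\frac{\alpha\tau}{r}.
$$
Integrating (1)–(2) gives
$$
\int_0^tx(s)\,ds=\alpha\tau\Big(\frac tP-N(t)\Big)+\tau\big(n(t)-n(0)\big), \tag{3}
$$
and hence, with the constant $w=r+\eta(0)-\kappa n(0)$,
$$
v(t)=w+\kappa\alpha\Big(\frac tP-N(t)\Big)-(1-\kappa)\,n(t). \tag{4}
$$

### 3.2 The smallest ripple without offset

A *schedule* is any increasing sequence of launch slots, whether or not a controller produces it. It is *offset-free* if $t^{-1}\int_0^tx\to0$. The density is always bounded, so by (3) this is equivalent to $t_i/i\to P$. Thus $P$ is the required mean number of slots per pellet, and zero offset is impossible if $P<l$. We assume $P>l$ throughout.

The *ripple* is $\limsup n-\liminf n$. A schedule is *eventually balanced* if, for each $j\geqslant1$,
$$
\lfloor jP\rfloor\leqslant t_{i+j}-t_i\leqslant\lceil jP\rceil\qquad\text{for all sufficiently large }i. \tag{5}
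$$
With the pellet response $h(t)=\alpha\lambda^t$, define
$$
\overline n:=\sum_{j\geqslant0}h(\lfloor jP\rfloor),\qquad \underline n:=\sum_{j\geqslant1}h(\lceil jP\rceil). \tag{6}
$$

**Proposition 1.** *Every offset-free schedule satisfies $\limsup n\geqslant\overline n$ and $\liminf n\leqslant\underline n$. A schedule is offset-free with equality in both if and only if it is eventually balanced.*

This is an extremal property of the classical kind [7–9]. Appendix A gives a direct proof, including the equality case that we need. We call a solution **ripple-optimal** if it is offset-free and has ripple $\overline n-\underline n$.

From (6), $\overline n\leqslant\alpha+\underline n/\lambda$ and $\underline n\leqslant\alpha/(\lambda^{-P}-1)$. Bernoulli's inequality then gives
$$
\overline n-\underline n\leqslant\alpha\,(1+1/P)<2\alpha. \tag{7}
$$
For comparison, the corridor guaranteed in [1] has width $2\alpha$. A schedule with an offset can have a ripple below $\overline n-\underline n$.

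## 4 Neuromorphic controller with integral action

### 4.1 Main analysis

**Theorem 1.** *Consider (1)–(2) with the NM controller and $P>l$. Select*
$$
T_I\geqslant\tau \tag{8}
$$
*and any $\Delta>0$. Then every solution is ripple-optimal. More precisely, $\int_0^tx$ is bounded, the schedule is eventually balanced, and*
$$
\limsup_{t\to\infty}n(t)=\overline n,\qquad\liminf_{t\to\infty}n(t)=\underline n.
$$
*If $P=a/b$ with positive integers $a,b$, then $t_{i+b}=t_i+a$ for all sufficiently large $i$.*

The proof is in Appendix B. The parameters play the following roles.

- **Confinement time ($\tau$).** The designer needs only an upper bound.
- **Pellet size ($\alpha$).** It need not be known, provided that the reference is feasible.
- **Threshold ($\Delta$).** It has no influence on the asymptotic mean, peak or trough. Without the integrator it shifts all three [1, Fig. 2].

Condition (8) has a simple meaning. By (4), a pellet of age $t$ lowers the neuron input by
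$$
K(t)=\alpha\big(\kappa+(1-\kappa)e^{-t/\tau}\big). \tag{9}
$$
This function is non-increasing exactly when (8) holds. Delaying one pellet can then only delay its successors. The boundary case $T_I=\tau$ is the familiar pole-cancelling PI tuning [16].

As an example, take the values used in [1]: $\alpha=10^{19}\,\mathrm m^{-3}$, $r=5\alpha$, a confinement time of $0.1$ s and a $70$ Hz centrifuge. In our units $\tau=7$ and $P=7/5$. For $l=1$ and any integral time of at least $0.1$ s, every solution ends up launching five pellets in every seven slots. Evaluating (6) gives $\underline n\approx4.247\alpha$ and $\overline n\approx5.810\alpha$.

### 4.2 Sharpness of the tuning rule

If $T_I<\tau$, then (9) is increasing, and a late pellet pulls later ones forward. This breaks the balance near every non-integer rational value of $P$.

**Theorem 2.** *Consider (1)–(2) with the NM controller, $l=1$, $P>1$, any $\Delta>0$ and $T_I<\tau$. Suppose that there are positive integers $a,b$ with*
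$$
0<2\,|bP-a|<\min\Big\{\|P\|,\ \Big(1-\frac{T_I}{\tau}\Big)(1-\lambda)\lambda^{a-1}\Big\}. \tag{10}
$$
*Then no solution is ripple-optimal. The set of such $P$ is open and dense in $(1,\infty)$.*

The proof is in Appendix C. Hence, for $l=1$ and any $\Delta$, the NM loop is ripple-optimal at all feasible references **if and only if $T_I\geqslant\tau$**.

In the example above, take $T_I=\tau/2$ and $(a,b)=(3,2)$. Then (10) holds for every $r\in[4.63\alpha,4.70\alpha]$ other than $14\alpha/3$.

## 5 Sigma-delta modulation with integral action

### 5.1 Analysis

The three SDM variants conserve the accumulator modulo $\Delta$. This alone turns out to obstruct ripple-optimality.

**Theorem 3.** *Consider (1)–(2) with $l=1$ and the SDM, IC or JM controller. Fix any $\alpha,\tau,T_I,\Delta>0$. There is an open set $\mathcal O\subset(1,\infty)$, containing every irrational number greater than $1$, such that no solution is ripple-optimal when $P=\alpha\tau/r\in\mathcal O$.*

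The proof is in Appendix D. In a balanced schedule, each launch is decided by the phase of a rotation. Integral action makes the SDM residue asymptotically independent of that phase, so the residue eventually overturns a marginal decision.

Some exceptions are unavoidable. Let $P$ be an integer and $T_I\geqslant\tau$. Start with $n(0)=\overline n$ and $\xi(0)=0$, and choose $\eta(0)$ so that the charge collected in the first $P$ slots is exactly $\Delta$. Each modulator then launches once every $P$ slots.

### 5.2 Comparing SDM to NM control

Let $l=1$ and $P\in\mathcal O$. By Proposition 1 and Theorems 1 and 3, each solution of an SDM loop either fails to be offset-free or has strictly more ripple than every solution of an NM loop satisfying (8). So with integral action the reset rule separates controllers that have equal guarantees in [1].

**Remark 1.** Theorems 2 and 3 show that the loss is strict, but they do not estimate its size. Theorem 3 concerns the model (1), which shares only its PI–modulator structure with the ASDEX Upgrade implementation.

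## 6 Start-up and transport dynamics

We now address overshoot, and allow a more general plant at the same time. Let
$$
n(t)=\sum_{t_i\leqslant t}h(t-t_i),\qquad h:[0,\infty)\to(0,\infty)\text{ continuous},\qquad h(t)e^{t/T_I}\text{ non-increasing}. \tag{11}
$$
This includes the first-order model started from $n(0)=0$ under (8). It also includes every positive combination of exponential modes whose time constants are at most $T_I$. Put $P:=r^{-1}\int_0^\infty h$, and define $\overline n,\underline n$ by (6).

Let a measurable reference profile $\tilde r(t)\in[0,r]$ enter through the integrator only:
$$
v(t)=-n(t)+\frac1{T_I}\int_0^t\big(\tilde r(s)-n(s)\big)ds,\qquad\xi(0)=0. \tag{12}
$$
For $\tilde r\equiv r$, this is the PI law (1) with $\eta(0)=-r$.

**Theorem 4.** *Consider (11)–(12) with the NM controller, $P>l$ and any $\Delta>0$. Then*
$$
n(t)\leqslant\overline n\qquad\text{for all }t\geqslant0.
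$$
*If $\tilde r(t)=r$ for all large $t$, then the schedule is also offset-free, with $\limsup n=\overline n$ and $\liminf n=\underline n$. No offset-free schedule for this plant has a smaller $\limsup n$ or a larger $\liminf n$.*

The proof is in Appendix E. The density thus never passes the peak that zero offset at the reference $r$ would force in any case. No anti-wind-up scheme is needed.

## 7 Conclusion

In the first-order pellet model, a PI law followed by a reset-to-zero neuron achieves zero offset and minimal ripple whenever its integral time is at least the confinement time. Started from rest as in (12), it also respects the optimal peak at all times. When a pellet is available at every slot, the bound on the integral time is sharp, and the three sigma-delta variants can match this performance at no more than countably many references.

The size of the sigma-delta penalty remains open. So do flight delays and pellet losses, which our comparison argument does not cover.

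## Appendix A. Proof of Proposition 1

The first two steps use only that $h$ is non-increasing and decays exponentially. The contribution of $n(0)$ tends to zero.

**Bounds for offset-free schedules.** Let $t_i/i\to P$ and $P'>P$. Then $t_i-iP'\to-\infty$, so this sequence reaches a new minimum at infinitely many $i$. At such an index, $t_i-t_{i-j}\leqslant\lfloor jP'\rfloor$ for all $0\leqslant j<i$. Therefore
$$
\limsup n\geqslant\sum_{j\geqslant0}h(\lfloor jP'\rfloor).
$$
The floor function is right-continuous, so letting $P'\downarrow P$ gives $\limsup n\geqslant\overline n$.

For $0<P'<P$, the new maxima of $t_i-iP'$ satisfy $t_i-t_{i-j}\geqslant\lceil jP'\rceil$. Evaluating $n(t_i^-)$ at these indices and letting $P'\uparrow P$ gives $\liminf n\leqslant\underline n$.

**Balance implies equality.** Under (5), all limit points of $t_i/i$ lie in $[\lfloor jP\rfloor/j,\lceil jP\rceil/j]$ for every $j$. Hence $t_i/i\to P$. Since $t_i-t_{i-j}\geqslant j$, dominated convergence gives $\limsup n(t_i)\leqslant\overline n$ and $\liminf n(t_i^-)\geqslant\underline n$. The density is non-increasing between launches, so both bounds are attained.

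**Equality implies balance.** Assume both equalities. We prove (5) by induction on $j$, so suppose that it holds for all smaller positive values.

Suppose that $t_i-t_{i-j}\leqslant\lfloor jP\rfloor-1$ for infinitely many $i$. For large such $i$ and $0<m<j$,
$$
t_i-t_{i-m}\leqslant\lfloor jP\rfloor-1-\lfloor(j-m)P\rfloor\leqslant\lfloor mP\rfloor.
$$
Since $n(t_{i-j})\geqslant\alpha+\underline n-o(1)$, we obtain
$$
n(t_i)\geqslant\alpha\sum_{0\leqslant m<j}\lambda^{\lfloor mP\rfloor}+\lambda^{\lfloor jP\rfloor-1}(\alpha+\underline n)-o(1).
$$
Now use $\lfloor jP\rfloor-1+\lceil mP\rceil\leqslant\lfloor(j+m)P\rfloor$ for $m\geqslant1$. This gives $\limsup n\geqslant\overline n+\alpha(1-\lambda)\lambda^{\lfloor jP\rfloor-1}$, a contradiction.

Suppose instead that $t_i-t_{i-j}\geqslant\lceil jP\rceil+1$ for infinitely many $i$. In the same way, $t_i-t_{i-m}\geqslant\lceil mP\rceil$ for $0<m<j$, and
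$$
n(t_i^-)\leqslant\alpha\sum_{0<m<j}\lambda^{\lceil mP\rceil}+\lambda^{\lceil jP\rceil+1}\,\overline n+o(1).
$$
Since $\lceil jP\rceil+1+\lfloor mP\rfloor\geqslant\lceil(j+m)P\rceil$ for $m\geqslant1$, we get $\liminf n\leqslant\underline n-\alpha(1-\lambda)\lambda^{\lceil jP\rceil}$. This is again a contradiction. ∎

## Appendix B. Proof of Theorem 1

**The pellet deficit is bounded.** Let $D(t)=t/P-N(t)$. Then $D(0)=0$, and $D$ jumps only downwards, by $1$. By (4), $v-\kappa\alpha D$ is bounded. Choose $C>0$ such that $D\geqslant C$ implies $v\geqslant\Delta$, and $D\leqslant-C$ implies $v\leqslant0$.

While $D\geqslant C$, every block of $l$ complete rotations contains a launch. An interval of length $L$ with this property contains at least $L/l-2$ launches. Since $P>l$, it follows that $D\leqslant C+2$.

While $D\leqslant-C$, at most one launch can occur, because $\xi$ stays at zero after it. Hence $D\geqslant-C-2$.

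By (3), $\int_0^tx$ is bounded. There are infinitely many launches, and
$$
d_i:=t_i-iP=P\,D(t_i)
$$
is bounded.

**Launch-to-launch dynamics.** Put $z_i:=n(t_i)\lambda^{-d_i}$. This sequence is bounded and bounded away from zero. For $t\in[t_i,t_{i+1})$ we have $n(t)=z_i\lambda^{t-iP}$. So (4) reads $v(t)=V(t-iP,z_i)$, where
$$
V(s,z):=w+\frac{\kappa\alpha s}{P}-(1-\kappa)z\lambda^s.
$$
By (8), $V$ is non-increasing in $z$. The closed loop becomes
$$
t_{i+1}=\min\Big\{t\in\mathbb Z:\ t\geqslant t_i+l,\ \int_{d_i}^{t-iP}V(s,z_i)_+\,ds\geqslant\Delta\Big\}, \tag{13}
$$
$$
z_{i+1}=\lambda^Pz_i+\alpha\lambda^{-d_{i+1}}. \tag{14}
$$

**Comparison with a translate.** Fix integers $j\geqslant1$ and $a$, and put $\delta=a-jP$. Define
$$
t_i':=t_{i+j}-a,\qquad d_i':=t_i'-iP=d_{i+j}-\delta,\qquad z_i':=\lambda^{\delta}z_{i+j}.
$$
The primed sequences satisfy (14). They also satisfy (13) with $V$ replaced by $V+\kappa\alpha\delta/P$. Consider the properties
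$$
(\mathrm E_i):\ t_i'\leqslant t_i\text{ and }z_i'\leqslant z_i,\qquad\qquad(\mathrm L_i):\ t_i'\geqslant t_i\text{ and }z_i'\geqslant z_i.
$$
Let $\delta\geqslant0$ and assume $(\mathrm E_i)$. At $t=t_{i+1}$, the primed integral in (13) has a range and an integrand at least as large as the unprimed one. Also $t_{i+1}\geqslant t_i'+l$. Hence $t_{i+1}'\leqslant t_{i+1}$, and (14) gives $(\mathrm E_{i+1})$. Exchanging the two sequences shows that $(\mathrm L_i)$ implies $(\mathrm L_{i+1})$ when $\delta\leqslant0$.

**What happens if no order is reached.** Let $e_i=z_i'-z_i$. By (14),
$$
e_{i+1}=\lambda^Pe_i+\alpha\big(\lambda^{-d_{i+1}'}-\lambda^{-d_{i+1}}\big).
$$
The sequences $d,d'$ are bounded and differ by integers. So there is $c>0$ such that the last term is at least $c$ when $t_{i+1}'>t_{i+1}$, and at most $-c$ when $t_{i+1}'<t_{i+1}$.

Suppose that $(\mathrm E_i)$ never holds. If $e_{i+1}\leqslant0$, then $t_{i+1}'>t_{i+1}$, and therefore
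$$
e_i\leqslant\lambda^{-P}(e_{i+1}-c)\leqslant e_{i+1}-c.
$$
Iterating backwards gives $e_1\leqslant-ic$, which is false for large $i$. With the symmetric argument, we obtain
$$
\begin{aligned}
(\mathrm E_i)\text{ never holds}&\ \Longrightarrow\ z_{i+j}>\lambda^{-\delta}z_i\ \text{ for all large }i,\\
(\mathrm L_i)\text{ never holds}&\ \Longrightarrow\ z_{i+j}<\lambda^{-\delta}z_i\ \text{ for all large }i.
\end{aligned} \tag{15}
$$

**Balance.** Suppose that $jP\notin\mathbb Z$. For $a=\lceil jP\rceil$ we have $\delta>0$, and the first conclusion in (15) would make $z$ unbounded. Thus $(\mathrm E_i)$ holds at some index and then forever. This gives the upper bound in (5). For $a=\lfloor jP\rfloor$ we have $\delta<0$, and the second conclusion would give $\inf z_i=0$. Thus $(\mathrm L_i)$ eventually holds, which gives the lower bound.

Suppose that $jP\in\mathbb Z$, and take $a=jP$. The two conclusions in (15) are incompatible, so one of the two orders is reached and persists. The integers $d_{i+j}-d_i=t_i'-t_i$ are then eventually all non-negative or all non-positive. Since $d$ is bounded, they are eventually zero.

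This proves (5) and the periodicity statement. Proposition 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

We first reduce both negative results to one schedule on the whole time axis. Let
$$
t_i=\lceil iP\rceil\ \ (i\in\mathbb Z),\qquad N(t)=\max\{i:t_i\leqslant t\},\qquad n(t)=\alpha\sum_{t_i\leqslant t}\lambda^{t-t_i},
$$
and define $v$ by (4) for some $w\in\mathbb R$. A *limit solution* consists of such a $w$ and a bounded function $\xi\geqslant0$ on $\mathbb R$ with these properties:

- $\dot\xi=\sigma(v)$ between launches;
- $\xi(t_i^-)\geqslant\Delta$ at launches, and $\xi\leqslant\Delta$ at idle slots;
- the reset of the controller is applied at launches. For JM we require only $\xi(t_i)\leqslant\Delta$ and $\xi(t_i^-)-\xi(t_i)\in\{\Delta,2\Delta,\dots\}$.

**Lemma 1.** *Let $l=1$ and $T_I>0$. If one of the four controllers has a ripple-optimal solution, then it has a limit solution. For fixed $\alpha,\tau,T_I,\Delta$, the resulting $w$ and $\xi$ are bounded uniformly for $P$ in compact subsets of $(1,\infty)$.*

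*Proof.* By Proposition 1 the schedule is eventually balanced. So there is an integer $L$, locally uniform in $P$, such that every sufficiently late block of $L$ slots contains both a launch and an idle slot.

Consider a late interval of length $3L$. We cannot have $v\leqslant0$ throughout, since no launch would follow the first idle slot. We cannot have $v\geqslant\Delta$ throughout, since every slot after the first would be a launch. By (4), $v$ varies by a bounded amount on such an interval. Hence $v$ is bounded, and so is $d_i=t_i-iP$. Since $\xi<\Delta$ at idle slots, $\xi$ is bounded too. The ultimate bounds on $v$ and $\xi$ are locally uniform in $P$.

Choose $i_m\to\infty$ with $d_{i_m}\to\liminf d_i$. Pass to a subsequence along which $t_{i_m+i}-t_{i_m}$ and $\xi(t_{i_m}+k)$ converge for all $i,k\in\mathbb Z$. The limit of $t_{i_m+i}-t_{i_m}$ is an integer. It is at least $iP$ by the choice of $i_m$, and at most $\lceil iP\rceil$ by (5). So it equals $\lceil iP\rceil$. Equation (4), with a new constant $w$, and all the listed properties pass to the limit. ∎

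**The charge at a marginal slot.** Suppose that the NM controller has a limit solution. Let $t,i$ be integers with $\theta:=t-iP\in[-1,1)$. Then $t-t_{i-j}=\lfloor\theta+jP\rfloor$. By (4), the charge collected between $t_{i-1}$ and $t$ is
$$
Q(\theta)=\int_0^{\lfloor\theta+P\rfloor}\Big(w+\kappa\alpha\Big(1+\frac{\theta-s}P\Big)+(\kappa-1)\alpha\lambda^{-s}\sum_{j\geqslant1}\lambda^{\lfloor\theta+jP\rfloor}\Big)_+ds.
$$
If $\theta\geqslant0$, then $t=t_i$ and $Q(\theta)\geqslant\Delta$. If $\theta<0$, then $t=t_i-1$ and $Q(\theta)\leqslant\Delta$.

**Two incompatible decisions.** Put $\delta=|bP-a|$ and
$$
(\theta_-,\theta_+)=\begin{cases}(-\delta,\delta)&\text{if }bP<a,\\(-2\delta,0)&\text{if }bP>a.\end{cases}
$$
Both numbers lie in $(\mathbb Z+P\mathbb Z)\cap[-1,1)$. Since $2\delta<\|P\|$, the integrals $Q(\theta_\pm)$ have the same range. In both cases $\lfloor\theta_-+bP\rfloor=a-1$ and $\lfloor\theta_++bP\rfloor=a$. No term of the series increases when $\theta_-$ is replaced by $\theta_+$.

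Since $\kappa>1$ and $\lambda^{-s}\geqslant1$, this replacement changes the expression in brackets by at most
$$
\frac{2\kappa\alpha\delta}{P}-(\kappa-1)\alpha(1-\lambda)\lambda^{a-1}.
$$
This is negative by (10). As $Q(\theta_+)\geqslant\Delta>0$, it follows that $Q(\theta_-)>Q(\theta_+)\geqslant\Delta$, a contradiction. By Lemma 1, no solution is ripple-optimal.

Finally, (10) is an open condition, and it holds in a punctured neighbourhood of every non-integer rational $a/b>1$. ∎

## Appendix D. Proof of Theorem 3

Let $P$ be irrational, and suppose that a limit solution exists for SDM, IC or JM.

**The residue as a skew product.** Put $\rho=1/P$ and $\theta_k=\{k\rho\}$. Then $N(k)=\lfloor k\rho\rfloor$, and slot $k$ is a launch exactly when $\theta_k<\rho$. Define the following functions, all $1$-periodic in $\theta$:
$$
Y(\theta)=\alpha\sum_{j\geqslant0}\lambda^j\,\mathbf 1\big[\{\theta-j\rho\}<\rho\big],
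$$
$$
U(\theta,s)=w+\kappa\alpha(\{\theta\}+\rho s)-(1-\kappa)\lambda^sY(\theta),\qquad g(\theta)=\frac1\Delta\int_0^1\sigma(U(\theta,s))\,ds.
$$
They are right-continuous in $\theta$, and continuous outside the points $j\rho \bmod 1$, $j\geqslant0$. We have $v(k+s)=U(\theta_k,s)$ for $0\leqslant s<1$. Every reset subtracts a multiple of $\Delta$, so $\zeta_k:=\{\xi(k)/\Delta\}$ satisfies
$$
\theta_{k+1}=\theta_k+\rho,\qquad\zeta_{k+1}=\zeta_k+g(\theta_k)\pmod 1. \tag{16}
$$

**The input visits the linear range.** Let $\Lambda=(0,\Delta)$ for IC and $\Lambda=(0,\infty)$ otherwise. Suppose that $v$ never lies in $\Lambda$. As $v$ jumps only downwards, there are two possibilities.

- From some time on, $v\leqslant0$. Then $\xi$ never increases and loses at least $\Delta$ at each launch, contradicting $\xi\geqslant0$.
- The controller is IC and $v\geqslant\Delta$ at all times. Then $\xi$ gains $\Delta$ per slot and loses $\Delta$ only at launches, contradicting boundedness.

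So $U$ takes a value in $\Lambda$. By right-continuity, there is $\varepsilon_0>0$ such that
$$
B(\theta):=\operatorname{Leb}\big\{s\in[0,1):[U(\theta,s),U(\theta,s)+\varepsilon_0]\subset\Lambda\big\}
$$
has positive mean $\beta$.

**The residue is independent of the phase.** Let $\mu$ be a weak limit point of the empirical measures of $(\theta_k,\zeta_k)_{k\geqslant0}$ on the torus. Its first marginal is Lebesgue measure. The map (16) is therefore continuous $\mu$-almost everywhere and preserves $\mu$.

For an integer $m\neq0$, let $\psi(\theta)$ be the conditional mean of $e^{2\pi\mathrm im\zeta}$ given $\theta$. Invariance gives
$$
\psi(\theta+\rho)=e^{2\pi\mathrm img(\theta)}\psi(\theta)\quad\text{a.e.}
$$
By ergodicity of the rotation, $|\psi|$ is constant. Suppose that it is non-zero, and normalise it to $1$.

Put $g_q(\theta)=\sum_{k=0}^{q-1}g(\theta+k\rho)$, so that $e^{2\pi\mathrm img_q(\theta)}=\psi(\theta+q\rho)/\psi(\theta)$. Fix $\varepsilon\in(0,1/4)$ so small that $\gamma:=\kappa\alpha\varepsilon/\Delta$ satisfies $|m|\gamma<1/2$. Continuity of translations in $L^1$ gives, as $q\to\infty$,
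$$
\big\|e^{2\pi\mathrm im(g_q(\cdot+\varepsilon/q)-g_q)}-1\big\|_{L^1}\leqslant2\,\|\psi(\cdot+\varepsilon/q)-\psi\|_{L^1}\to0. \tag{17}
$$

On the other hand, let $E_q$ be the set of $\theta\in[0,1)$ with $\{\theta+k\rho\}<1-\varepsilon/q$ for all $-q\leqslant k<q$. Its measure is at least $1-2\varepsilon>1/2$. For $\theta\in E_q$, adding $\varepsilon/q$ changes none of the integers $\lfloor\theta+k\rho\rfloor$ in this range. It therefore changes none of the launch indicators with $-q<k<q$. Uniformly for $0\leqslant k<q$,
$$
U(\theta+k\rho+\varepsilon/q,s)=U(\theta+k\rho,s)+\frac{\kappa\alpha\varepsilon}q+O(\lambda^q).
$$
The function $\sigma$ is non-decreasing and $1$-Lipschitz, with slope $1$ on $\Lambda$. Hence, on $E_q$,
$$
\frac\gamma q\sum_{k=0}^{q-1}B(\theta+k\rho)-o(1)\leqslant g_q(\theta+\varepsilon/q)-g_q(\theta)\leqslant\gamma+o(1).
$$
By the ergodic theorem, the left side tends to $\gamma\beta>0$ in measure. So $m(g_q(\cdot+\varepsilon/q)-g_q)$ stays a fixed distance from $\mathbb Z$ on a set of measure at least $1/2-o(1)$. This contradicts (17).

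Thus $\psi=0$ for every $m\neq0$, and $\mu$ is Lebesgue measure. In particular, $(\theta_k,\zeta_k)$ is dense in the torus.

**A marginal decision is overturned.** Slot $k+1$ is a launch exactly when $\theta_k\geqslant1-\rho$. Consider indices $k$ with $\theta_k$ close to $1-\rho$.

For JM, put $p=0$. For SDM and IC, let $p\geqslant0$ be the least integer with $\{-(p+1)\rho\}>\rho$. In these two cases slot $k-p$ is idle, and the $p$ slots after it are launches.

In all three cases $\xi(k-p)\in[0,\Delta]$. Whenever $\zeta_{k-p}\neq0$, we therefore have
$$
\frac{\xi((k+1)^-)}{\Delta}=\zeta_{k-p}+G(\theta_k),\qquad G(\theta):=\sum_{j=0}^pg(\theta-j\rho)-p.
$$
By irrationality, none of the points $-(j+1)\rho \bmod 1$ is a discontinuity of $g$. So $G$ is continuous at $1-\rho$.

By density, there are indices along which $\theta_k\uparrow1-\rho$ and $\zeta_{k-p}\uparrow1$. Slot $k+1$ is then idle, which gives $G(1-\rho)\leqslant0$. There are also indices along which $\theta_k\downarrow1-\rho$ and $\zeta_{k-p}\downarrow0$. Slot $k+1$ is then a launch, which gives $G(1-\rho)\geqslant1$. This contradiction shows that no limit solution exists for irrational $P$.

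**Openness.** Suppose that $P_m\to P$ with $P>1$ irrational, and that each $P_m$ admits a ripple-optimal solution. Lemma 1 provides uniformly bounded limit solutions. Since $\lceil iP_m\rceil\to\lceil iP\rceil$ for every $i$, a subsequence converges to a limit solution for $P$, which is impossible. So every irrational $P>1$ has a neighbourhood without ripple-optimal solutions. Take $\mathcal O$ to be the union of these neighbourhoods. ∎

## Appendix E. Proof of Theorem 4

**The loop response.** Put
$$
K(t)=h(t)+\frac1{T_I}\int_0^th,\qquad R(t)=\frac1{T_I}\int_0^{t_+}\tilde r.
$$
Since $dK=e^{-t/T_I}\,d\big(h(t)e^{t/T_I}\big)\leqslant0$, the function $K$ is non-increasing. Its limit is $K_\infty=rP/T_I$, and $0\leqslant K-K_\infty\leqslant h$. By (11)–(12),
$$
v(t)=R(t)-\sum_{t_m\leqslant t}K(t-t_m). \tag{18}
$$

**Pellets are never too close.** Fix $j\geqslant1$ and let $a=\lfloor jP\rfloor$. Since $\tilde r\leqslant r$,
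$$
R(t+a)\leqslant R(t)+jK_\infty\qquad\text{for all }t\in\mathbb R.
$$
Put $t_m'=t_{m+j}-a$ for $m\geqslant1-j$, whenever launch $m+j$ occurs. We show by induction that $t_i'\geqslant t_i$ for $i\geqslant1$.

Assume this for all smaller positive indices, and suppose that $t_i'<t_i$. Let $t\in(t_{i-1}',t_i')$. In (18) at time $t+a$, each of the first $j$ pellets contributes at least $K_\infty$. As $K$ is non-increasing,
$$
v(t+a)\leqslant R(t)-\sum_{m=1}^{i-1}K(t-t_m')\leqslant R(t)-\sum_{m=1}^{i-1}K(t-t_m). \tag{19}
$$
Launch $i+j$ requires the integral of $v(t+a)_+$ over $(t_{i-1}',t_i')$ to be at least $\Delta$.

If $i\geqslant2$, this interval lies in $(t_{i-1},t_i)$, and the right side of (19) equals $v(t)$. Hence $\xi(t_i')\geqslant\Delta$. Also $t_i'\geqslant t_{i-1}'+l\geqslant t_{i-1}+l$, so a pellet is ready.

If $i=1$, the right side of (19) is $R(t)$. This equals $v(t)$ on $[0,t_1)$ and vanishes for $t\leqslant0$. Hence $t_1'>0$ and $\xi(t_1')\geqslant\Delta$, and the first pellet is ready.

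In either case launch $i$ would have occurred by slot $t_i'<t_i$, a contradiction. We have proved
$$
t_{i+j}-t_i\geqslant\lfloor jP\rfloor\qquad\text{for all }i,j\geqslant1\text{ for which launch }i+j\text{ occurs}. \tag{20}
$$
Since $h$ is non-increasing, (20) gives $n(t)\leqslant\overline n$ for all $t$.

**Convergence.** Suppose that $\tilde r(t)=r$ for large $t$. By (18), $v-K_\infty(t/P-N(t))$ is bounded. The first step of Appendix B applies and shows that $d_i=t_i-iP$ is bounded.

By (20), $d_{i+j}>d_i-1$ for all $i,j\geqslant 1$. Hence $\limsup d_i-\liminf d_i\leqslant1$.

If $jP\notin\mathbb Z$, a violation of the upper bound in (5) would give $d_{i+j}-d_i\geqslant1+\lceil jP\rceil-jP$. This is impossible for large $i$. If $jP\in\mathbb Z$, the numbers $d_{i+j}-d_i$ are non-negative integers by (20), and they eventually vanish because $d$ is bounded. So the schedule is eventually balanced.

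Finally, every schedule for the plant (11) satisfies $\int_0^tn=rPN(t)+O(1)$. Being offset-free is thus again equivalent to $t_i/i\to P$. The first two steps of Appendix A give the remaining claims. ∎
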